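# Integral points on curves and the boundary controllability of parabolic systems with non-diagonalizable diffusion matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the directions that a Dirichlet control at one endpoint cannot reach in a one-dimensional linear parabolic system with constant coefficients. The number of such directions with frequency at most $K$ is eventually constant, or asymptotic to $c\log K$, or asymptotic to $cK^{1/p}$ with $p$ an integer. Exponents $p\ge2$ require a non-diagonalizable diffusion matrix. The number is bounded if there are at least three equations, the control matrix is nonzero and the projective spectral curve is smooth. When the diffusion matrix is a Jordan block of size $n$ and a scalar control acts on the last component, we determine for each $n$ exactly which rates occur. If, in addition, the lower left entry of the coupling matrix is nonzero, we classify the systems that lose infinitely many directions. We apply this to a case left open by Duprez, González-Burgos and Souza. The proofs rest on Siegel's theorem on integral points.

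## 1. Introduction and main results

Fix $T>0$ and integers $n\ge2$, $m\ge1$, and set $Q_T:=(0,T)\times(0,\pi)$. We write $e_1,\dots,e_n$ for the canonical basis of $\mathbb R^n$ and $E^\star$ for the transpose of a real matrix $E$. The matrix $J$ has ones on the superdiagonal and zeros elsewhere. We study the system

$$
\begin{cases}
z_t-Dz_{xx}+Az=0&\text{in }Q_T,\\
z(\cdot,0)=Bv,\quad z(\cdot,\pi)=0&\text{in }(0,T),\\
z(0,\cdot)=z^0&\text{in }(0,\pi),
\end{cases}\tag{1}
$$

where $D,A\in\mathcal L(\mathbb R^n)$ and $B\in\mathcal L(\mathbb R^m;\mathbb R^n)$. We always assume that the eigenvalues of $D$ have positive real part. After a linear change of unknown, this is the usual ellipticity condition. For $z^0\in H^{-1}:=H^{-1}(0,\pi;\mathbb R^n)$ and $v\in L^2(0,T;\mathbb R^m)$, there is a unique solution by transposition $z\in C^0([0,T];H^{-1})$; see [8, 10].

System (1) is *approximately controllable* at time $T$ if, for every $z^0$, the states $z(T)$ are dense in $H^{-1}$. It is *null controllable* at time $T$ if, for every $z^0$, some control gives $z(T)=0$.

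The coefficients $z_k:=\langle z,\sin(k\,\cdot)\rangle\in\mathbb R^n$ solve

$$z_k'+L_kz_k=kDBv,\qquad L_k:=k^2D+A.\tag{2}$$

For a finite set $S\subset\mathbb N^\star$, let $\mathcal L_S:=\operatorname{diag}(L_k)_{k\in S}$ and let $\mathcal B_S$ be the block column $(kDB)_{k\in S}$. Let $\mathcal R_S$ be the range of the Kalman matrix
$$[\mathcal L_S:\mathcal B_S]:=[\mathcal B_S\,|\,\mathcal L_S\mathcal B_S\,|\cdots|\,\mathcal L_S^{n|S|-1}\mathcal B_S].$$
We define
$$\delta(S):=n|S|-\dim\mathcal R_S,\qquad \delta_K:=\delta(\{1,\dots,K\}),$$
$$\mathcal X:=\{y\in H^{-1}:(y_k)_{k\in S}\in\mathcal R_S\text{ for every finite }S\}.$$
Thus $\delta_K$ counts the uncontrollable directions of frequency at most $K$. It is nondecreasing and tends to the codimension of the closed space $\mathcal X$.

Call a finite family $\vartheta$ of real numbers *Diophantine* if, for each $r$, there are $c,C>0$ such that $|Q(\vartheta)|\ge cH^{-C}$ whenever $Q$ is a polynomial of degree at most $r$ with integer coefficients bounded by $H$ and $Q(\vartheta)\ne0$. Families of algebraic numbers are Diophantine by Liouville's inequality. Almost all families are Diophantine by the Borel–Cantelli lemma. The moment method gives the following interpretation of $\mathcal X$.

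**Proposition 1.1.** *Let $T>0$.*

1. *The states reachable from $0$ at time $T$ form a dense subspace of $\mathcal X$.*
2. *Every $z^0$ that can be driven to zero at time $T$ belongs to $\mathcal X$. The converse holds if the entries of $D$ and $A$ form a Diophantine family.*

Our subject is the size of the obstruction described by $\mathcal X$. We first review what is known.

**Diagonalizable diffusion matrices.** For $D=dI$, null controllability is equivalent to $\delta_K=0$ for all $K$. Moreover, only finitely many directions are lost as soon as $\operatorname{rank}[A:B]=n$; see [10, 2]. For a $2\times2$ cascade system with $D=\operatorname{diag}(1,d)$, $d\neq1$, approximate controllability fails when $\sqrt d$ is rational [10]. Rational approximations of $\sqrt d$ can destroy null controllability or create a minimal time [14, 3]. A general treatment of spectral condensation is given in [4].

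**Non-diagonalizable diffusion matrices.** Distributed controllability with constant coefficients is decided by a rank condition on each frequency separately [11, 13], even from measurable sets [7]. A boundary control couples the frequencies, and only particular systems have been studied. A $2\times2$ phase-field system is treated in [12]. Duprez, González-Burgos and Souza [8] consider

$$D=dI+J,\qquad A=\alpha\,e_ne_1^\star,\qquad B=e_n.\tag{3}$$

When $n$ is odd or $\alpha\le0$, they characterize controllability and find a finite-dimensional obstruction. When $n=2$ and $\sqrt\alpha/d\in\mathbb N^\star$, they show that $\mathcal X$ has infinite codimension, although the system is controllable by a distributed control. They leave open the case of even $n\ge4$ with $\alpha>0$.

This raises two questions: which systems lose infinitely many directions, and how many can they lose? Our first result concerns all systems of the form (1).

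**Theorem 1.1.** *For any $D$, $A$ and $B$, one of the following holds as $K\to\infty$:*

1. *$\delta_K$ is eventually constant;*
2. *$\delta_K\sim c\log K$ for some $c>0$;*
3. *$\delta_K\sim cK^{1/p}$ for some $c>0$ and $p\in\mathbb N^\star$.*

*If $D$ is diagonalizable, then $p=1$ in the third case.*

To decide between these cases, we use the *spectral curve*
$$\mathcal C:=\{(\lambda,\mu)\in\mathbb C^2:P(\lambda,\mu)=0\},\qquad P(\lambda,\mu):=\det(\lambda I-\mu D-A).$$

**Theorem 1.2.** *Let $n\ge3$ and $B\ne0$. Assume that the form $\det(\lambda I-\mu D-\rho A)$ has no critical point in $\mathbb C^3\setminus\{0\}$. Then $\mathcal X$ has finite codimension.*

*If each eigenvalue of $D$ has a single Jordan block, this assumption holds for all $A$ outside a proper algebraic set.*

The example of [8] shows that the first assertion fails for $n=2$, since its spectral curve is a smooth conic.

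For a Jordan block whose coupling has a nonzero corner entry, we obtain a necessary and sufficient condition.

**Theorem 1.3.** *Let $D=dI+J$ with $d>0$, let $A=(a_{ij})$ satisfy $a_{n1}\ne0$, and let $m=1$ and $B\ne0$. Then $\mathcal X$ has infinite codimension if and only if $n$ is even and*
$$\mathcal C=\{(\Lambda(s),M(s)):s\in\mathbb C\}$$
*for polynomials $\Lambda\in\mathbb C[s]$ and $M\in\mathbb Q[s]$ of degree $n$ with the following properties.*

*(i) There is an affine map $\tau\ne\mathrm{id}$ of $\mathbb C$ such that $\Lambda(\tau(s))=\Lambda(s)$ and $M(\tau(s))=M(-s)$.*

*(ii) $M(s)=(as^2+b)R(s)^2$, where $R\in\mathbb Q[s]$, $b\in\mathbb Q\setminus\{0\}$, and $a$ is zero or a positive rational number that is not a square. Moreover, some $(s_0,y_0)\in\mathbb Q^2$ satisfies*
$$y_0^2=as_0^2+b,\qquad y_0R(s_0)\in\mathbb Z,\qquad y_0R(-s_0)\in\mathbb Z.$$

*In this situation, $\delta_K\sim cK^{2/n}$ if $a=0$, and $\delta_K\sim c\log K$ if $a\neq0$.*

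**Remark 1.1.** Every pair of real polynomials of degree $n$ with $\deg(\Lambda-dM)=n-1$ comes from a system (Lemma 5.1). Here are some examples.

- The obstruction of [8] corresponds to $M=(s-j/2)^2$ and $\Lambda=d(s^2-j^2/4)$, with $j=\sqrt\alpha/d$.
- Take $n=4$, $\Lambda=2ds^4$ and $M=(2s^2+1)(s+1)^2$. Directions are lost at the pairs of frequencies $(3,9)$, $(187,221)$, $(6831,7029),\dots$, which come from Pell's equation $y^2=2s^2+1$.
- Take $D=(I+J)^n$, which is similar to $I+J$, and $A=\rho D^\star$. The eigenvalues of $L_k$ are $(k^{2/n}+\omega)^n$, with $\omega^n=\rho$. If $n$ is even and $\rho=1$, the frequencies $j^{n/2}$ and $(j+2)^{n/2}$ share the eigenvalue $(j+1)^n$. If $n=4$ and $\rho=-4$, they share the non-real eigenvalues $(j+1\pm i)^4$. The latter example has $\tau(s)\ne-s$.

Without the assumption on $a_{n1}$, we can still list all the possible rates. For $q\in\mathbb N^\star$, put $\widetilde q:=q$ if $q$ is odd and $\widetilde q:=2q$ if $q$ is even.

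**Theorem 1.4.** *Let $D=dI+J$ with $d>0$, and let $B=e_n$.*

1. *There is $A\in\mathcal L(\mathbb R^n)$ with $\delta_K\sim c\log K$, $c>0$, if and only if $n\ge4$.*
2. *Given $p\in\mathbb N^\star$, there is $A\in\mathcal L(\mathbb R^n)$ with $\delta_K\sim cK^{1/p}$, $c>0$, if and only if either $2p=n$, or $p=p_1p_2$ with $p_1,p_2$ coprime and $\widetilde p_1+\widetilde p_2\le n$.*

For instance, the set of exponents $p$ is $\{1\}$ for $n\le3$, $\{1,2,3\}$ for $n=4$, and $\{1,\dots,7,15\}$ for $n=8$.

Finally, we return to the case left open in [8].

**Corollary 1.1.** *Consider (3) with $n\ge4$ even and $\alpha>0$, and set $\vartheta:=\alpha/d^n$.*

1. *The space $\mathcal X$ has finite codimension. If $\vartheta$ is transcendental, then $\mathcal X=H^{-1}$.*
2. *If $\vartheta$ is Diophantine, for instance algebraic, then $\mathcal X$ is the set of data that can be driven to zero at any given time. In particular, for almost every $\vartheta$ the system is null controllable at every time.*
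3. *For a residual set of $\vartheta\in(0,\infty)$, the system is approximately controllable at every time and null controllable at no time.*

**Remark 1.2.** Siegel's theorem is ineffective, so our proofs give no bound on the codimension when it is finite. We also do not compute the minimal time for non-Diophantine coefficients. The idea of combining Siegel's theorem with the geometry of a fibre product comes from the study of the equation $f(x)=g(y)$; see [5].

Section 2 relates $\delta_K$ to integral points on curves. Section 3 proves Proposition 1.1, and Section 4 proves Theorems 1.1 and 1.2. The results on Jordan blocks are proved in Section 5.

## 2. Preliminaries

We write $\langle\lambda\rangle:=1+|\lambda|$, and $f\asymp g$ means $cg\le f\le Cg$. The constants $c,C>0$ may change from line to line. Vector spaces are complexified when needed.

### 2.1 Spectral analysis

The polynomial $P$ has degree $n$ in each variable, with constant leading coefficients. If $(\lambda,\mu)\in\mathcal C$, then $\lambda$ is an eigenvalue of $\mu D+A$ and $\mu$ is an eigenvalue of $D^{-1}(\lambda I-A)$. Hence $\langle\lambda\rangle\asymp\langle\mu\rangle$ on $\mathcal C$. Put
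$$S_\lambda:=\{k\in\mathbb N^\star:P(\lambda,k^2)=0\},\qquad\Sigma:=\{\lambda:S_\lambda\ne\emptyset\}.$$
Then $|S_\lambda|\le n$. Since $k^{-2}L_k\to D$, we also have

$$\langle\lambda\rangle\asymp k^2,\qquad\Re\lambda\ge ck^2-C\qquad(k\in S_\lambda).\tag{4}$$

Let $\Pi_\lambda$ act on the $k$-th Fourier coefficient as the spectral projection of $L_k$ at $\lambda$. This projection is zero if $k\notin S_\lambda$. Let $\delta_\lambda(S)$ be the codimension of $\Pi_\lambda\mathcal R_S$ in $\Pi_\lambda\mathbb C^{n|S|}$.

The space $\mathcal R_S$ is invariant under $\mathcal L_S$, and it projects onto $\mathcal R_{S'}$ for $S'\subset S$. Therefore

$$\delta(S)=\sum_\lambda\delta_\lambda(S),\qquad\delta_\lambda(S')\le\delta_\lambda(S)=\delta_\lambda(S\cap S_\lambda)\le n^2.\tag{5}$$

For $r\ge1$, define
$$Z_r:=\{\kappa\in\mathbb C^r:\text{for some }\lambda,\ P(\lambda,\kappa_i^2)=0\text{ for all }i\}.$$
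This set is algebraic because $P$ is monic in $\lambda$. Each coordinate has finite fibres on $Z_r$, so $\dim Z_r\le1$.

### 2.2 Integral points on curves

For an irreducible curve $X\subset\mathbb C^r$, let $\overline X$ be its compact normalization. The *places at infinity* are the points of $\overline X$ where some coordinate has a pole. Put
$$N_X(K):=\#\big(X\cap\{1,\dots,K\}^r\big).$$

**Theorem 2.1** (Siegel [15])**.** *An absolutely irreducible affine curve over $\mathbb Q$ with infinitely many integral points has genus zero and at most two places at infinity.*

The following consequence is classical; see [1, 16]. We prove it in the form we need.

**Lemma 2.1.** *Let $X\subset\mathbb C^r$ be an irreducible curve with $N_X$ unbounded. Then $X$ is defined over $\mathbb Q$. It is the image, under a birational polynomial map $f$ with rational coefficients, of one of the following curves:*

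- *the affine line, in which case $N_X(K)\sim cK^{1/p}$ with $p=\max_i\deg f_i$;*
- *a conic $y^2=as^2+b$, with $a,b\in\mathbb Q$, $b\ne0$ and $a>0$ not a square, in which case $N_X(K)\sim c\log K$.*

*In both cases $c>0$, and each place at infinity is a limit of real points.*

*Proof.* The curve is the Zariski closure of its rational points, so it is defined over $\mathbb Q$. It has a smooth rational point, so Theorem 2.1 gives $\overline X\simeq\mathbb P^1$ over $\mathbb Q$.

If there is one place at infinity, the affine normalization is the line. If there are two, their sum is a rational divisor that embeds $\overline X$ as a conic. The affine normalization can then be written $y^2=as^2+b$, with $ab\ne0$ and $a\in\mathbb Z$. In both cases, let $f$ be the normalization map.

The functions $s,y$ are integral over $\mathbb Q[X]$. Hence there is an integer $q$ such that all but finitely many integral points of $X$ come from points with coordinates in $q^{-1}\mathbb Z$. For such points, the condition $f\in\mathbb Z^r$ depends only on the class of $qs$, or of $(qs,qy)$, modulo some integer $q'$.

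On the line, the admissible values of $s$ therefore form finitely many arithmetic progressions.

The conic has infinitely many points in $q^{-1}\mathbb Z^2$ only if $a$ is positive and not a square. Choose a unit $\varepsilon>1$ of $\mathbb Z[\sqrt a]$ of norm $1$ with $\varepsilon\equiv1\pmod{q'}$. The admissible numbers $w=y+s\sqrt a$ have norm $b$, so they form finitely many orbits $\{w_0\varepsilon^j:j\in\mathbb Z\}$. The $f_i$ are Laurent polynomials in $w$.

Along each half of a progression or orbit, the signs of the $f_i$ are eventually constant. Moreover, $\max_i|f_i|$ is asymptotic to a multiple of $|j|^p$ on the line, and grows geometrically on the conic. Adding the contributions of the halves on which all $f_i$ are positive gives the asymptotics. The last assertion is clear for the line and for a hyperbola. ∎

**Remark 2.1.** Suppose that finitely many rational polynomials take integer values at one rational point of the line, or of a conic as in the lemma. The same congruence argument shows that they do so at infinitely many rational points.

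### 2.3 Resonant curves

A *resonance* is a pair $(k,l)$ of distinct positive integers such that $L_k$ and $L_l$ have a common eigenvalue. A *resonant curve* is an irreducible plane curve containing infinitely many resonances.

Resonant curves are components of $Z_2$, so there are finitely many. They contain all but finitely many resonances. Conversely, all but finitely many of their points in $(\mathbb N^\star)^2$ are resonances.

**Lemma 2.2.** *Let $m=1$. Assume that $P$ is irreducible and $B\ne0$, or that $D=dI+J$ and $B=e_n$. Then*
$$1+\delta_K\asymp1+\sum_{X\text{ resonant}}N_X(K).$$

*Proof.* We first check that the polynomial $\det[\mu D+A:DB]$ is not zero. In the first case, $\mu D+A$ has an irreducible characteristic polynomial over $\mathbb R(\mu)$, so every nonzero vector is cyclic. In the second case, the leading coefficient is $\det[D:De_n]\ne0$. Hence $\delta(\{k\})=0$ for large $k$.

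So, apart from finitely many $\lambda$, the inequality $\delta_\lambda(S)>0$ implies $|S\cap S_\lambda|\ge2$. The converse holds for all $\lambda$, because the eigenspaces of a cyclic operator have dimension one.

Each resonance comes from at most $n$ values of $\lambda$, and each $\lambda$ gives at most $n^2$ resonances. We conclude by (5). ∎

Assume now that $P$ is irreducible over $\mathbb C$, and let $X$ be a resonant curve. Let $X_0$ be its image under $(k,l)\mapsto(k^2,l^2)$. The coordinates $\mu_1,\mu_2$ on $X_0$ are distinct and nonconstant. By Lemma 2.1, $X_0$ has genus zero.

The polynomials $P(\cdot,\mu_1)$ and $P(\cdot,\mu_2)$ over the field $\mathbb C(X_0)$ have simple roots. Their resultant is zero, since it vanishes at infinitely many points. Let $\lambda_1,\dots,\lambda_g$, with $g\ge1$, be their common roots. Let $Y$ be the compact Riemann surface with function field $\mathbb C(X_0)(\lambda_1,\dots,\lambda_g)$. We obtain nonconstant holomorphic maps
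$$\pi_{ij}=(\lambda_i,\mu_j):Y\to\overline{\mathcal C}.$$
The next statement is an instance of Abel's theorem.

**Lemma 2.3.** *For every holomorphic $1$-form $\theta$ on $\overline{\mathcal C}$, we have $\sum_{i=1}^g\pi_{i1}^*\theta=0$.*

*Proof.* The sum is holomorphic and invariant under the Galois group of $Y\to\overline{X_0}$. It descends to a holomorphic form on $\overline{X_0}\simeq\mathbb P^1$, so it vanishes. ∎

## 3. Boundary null controllability

We prove Proposition 1.1 by the moment method of Fattorini and Russell [9]; compare [2, 3, 4]. We may use complex controls and take real parts at the end.

For an entire function $U:\mathbb C\to\mathbb C^m$, set
$$\Phi(U):=\Big(k\sum_{i=1}^mU_i(L_k)DB_i\Big)_{k\ge1},$$
where $B_i$ is the $i$-th column of $B$. Put $u(t)=v(T-t)$ and $\widehat u(\xi)=\int_0^Te^{-\xi t}u(t)\,dt$. Then (2) gives
$$z(T)=e^{-TL}z^0+\Phi(\widehat u),$$
where $e^{-tL}$ acts as $e^{-tL_k}$ on the $k$-th coefficient. Hence reachable states belong to $\mathcal X$. Since $e^{T\mathcal L_S}$ preserves $\mathcal R_S$, so do the data that can be driven to zero.

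Now fix $y\in\mathcal X$ of norm one.

**Step 1: a single eigenvalue.** The vector $\Pi_\lambda\Phi(U)$ depends only on the Taylor polynomial of order $n-1$ of $U$ at $\lambda$. Since $y\in\mathcal X$, there is a polynomial $W_\lambda(\xi)=\sum_{j<n}w_{\lambda,j}(\xi-\lambda)^j$ with $\Pi_\lambda\Phi(W_\lambda)=\Pi_\lambda y$. We can choose it so that

$$\|\Pi_\lambda\|+\max_j|w_{\lambda,j}|\le C\langle\lambda\rangle^C.\tag{6}$$

To see this, fix $r\le n$ and allow real frequencies. For each $\kappa_1\ge1$, there are finitely many $(\lambda,\kappa_2,\dots,\kappa_r)$ with $\kappa_i\ge1$ and $P(\lambda,\kappa_i^2)=0$ for all $i$. For each of them, consider the norms of the spectral projections at $\lambda$ and of the Moore–Penrose inverse of $(w_j)_j\mapsto\Pi_\lambda\Phi(W)$, restricted to these frequencies. Their maximum is a finite semialgebraic function of $\kappa_1$. Such a function is bounded by a power of $\kappa_1$ at infinity [6, Section 2.6]. Together with (4), this proves (6).

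**Step 2: a biorthogonal family.** Let
$$F(\xi):=\prod_{k\ge1}\det\big(I-k^{-2}D^{-1}(\xi I-A)\big).$$
The $k$-th factor equals $\det(L_k-\xi I)/\det(k^2D)$, and $|F(\xi)|\le e^{C\langle\xi\rangle^{1/2}}$.

For $\lambda\in\Sigma$, divide $F$ by the largest possible power of $\xi-\lambda$, and call the quotient $F_\lambda$. By the maximum principle, $F_\lambda$ satisfies the same type of bound, uniformly in $\lambda$.

Choose a nonnegative Gevrey function $\psi\in C_c^\infty(0,T/2)$ with $\int\psi=1$ and $|\widehat\psi(i\sigma)|\le Ce^{-|\sigma|^{2/3}}$ for real $\sigma$. Put
$$\Psi_\lambda(\xi):=\widehat\psi(\xi-i\Im\lambda)/\widehat\psi(\Re\lambda).$$
Given $t>0$, let $q_\lambda$ be the Taylor polynomial of order $n-1$ at $\lambda$ of $e^{-t\xi}W_\lambda/(F_\lambda\Psi_\lambda)$. By the Paley–Wiener theorem, $F_\lambda\Psi_\lambda q_\lambda=\widehat u_\lambda$ for some $u_\lambda\in L^2(0,T;\mathbb C^m)$.

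At each $\lambda'\neq\lambda$, the order of vanishing of $F_\lambda$ is at least the multiplicity of $\lambda'$ in any $L_k$. Hence
$$\Phi(\widehat u_\lambda)=e^{-tL}\Pi_\lambda y.$$
By (4) and (6), the sum of these reachable states converges to $e^{-tL}y$. Letting $t\to0$ proves item 1.

**Step 3: Diophantine coefficients.** We claim that

$$|\lambda-\lambda'|\ge c\langle\lambda\rangle^{-C}\qquad(\lambda,\lambda'\in\Sigma,\ \lambda\ne\lambda').\tag{7}$$

We may assume $|\lambda-\lambda'|\le1$. Take $k\in S_\lambda$ and $l\in S_{\lambda'}$. Then $\lambda-\lambda'$ is an eigenvalue of $L_k\otimes I-I\otimes L_l$, whose norm is at most $C\langle\lambda\rangle$.

The product of the nonzero eigenvalues of this matrix is, up to sign, a coefficient of its characteristic polynomial. It is thus a nonzero value, at the entries of $D$ and $A$, of an integer polynomial of degree at most $n^2$ with coefficients $O(\langle\lambda\rangle^{n^2})$. This gives (7).

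Let $\rho_1^2,\dots,\rho_n^2$, with $\Re\rho_j\ge0$, be the eigenvalues of $D^{-1}(\lambda I-A)$. Let $S'$ be the set of positive integers at distance less than $1/2$ from some $\rho_j$. Then $S_\lambda\subset S'$ and $|S'|\le n$. Euler's product for the sine and the inequality $|\sin\pi\rho|\ge2\operatorname{dist}(\rho,\mathbb Z)$ give
$$\prod_{j=1}^n\prod_{k\notin S'}|1-\rho_j^2/k^2|\ge c\langle\lambda\rangle^{-C}.$$
The factors with $k\in S'$ contribute to $F_\lambda(\lambda)$ at most $n^2$ nonzero differences $\lambda'-\lambda$, divided by a polynomially bounded number. By (7),
$$|F_\lambda(\lambda)|\ge c\langle\lambda\rangle^{-C}.$$

Now take $t=T$. We have $\Psi_\lambda(\lambda)=1$, and $|\Psi_\lambda(\xi)|\le e^T$ for $|\xi-\lambda|\le1$. Cauchy's estimates bound the coefficients of $q_\lambda$ by $e^{C\langle\lambda\rangle^{1/2}-T\Re\lambda}$. Since $\widehat\psi(\Re\lambda)\ge ce^{-T\Re\lambda/2}$, Plancherel's theorem yields
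$$\|u_\lambda\|_{L^2}\le e^{C\langle\lambda\rangle^{1/2}-T\Re\lambda/2}.$$
By (4), the series $u=-\sum_\lambda u_\lambda$ converges in $L^2$. The corresponding control drives $y$ to zero. ∎

## 4. Systems with a general diffusion matrix

### 4.1 Proof of Theorem 1.1

For a finite set $S$, put
$$w(S):=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\delta(S'),$$
and define $w_\lambda$ in the same way from $\delta_\lambda$. By Möbius inversion,
$$\delta_K=\sum_{S\subset\{1,\dots,K\}}w(S).$$

If some $k\in S$ is not in $S_\lambda$, then by (5) the terms $S'$ and $S'\cup\{k\}$ cancel in $w_\lambda(S)$. If $\delta_\lambda(S)=0$, all the terms vanish. Since $w=\sum_\lambda w_\lambda$, we obtain

$$w(S)\ne0\quad\Longrightarrow\quad S\subset S_\lambda\ \text{ and }\ \delta_\lambda(S)\ge1\ \text{ for some }\lambda.\tag{8}$$

In particular, such a set has $r\le n$ elements, and each of its enumerations is a point of $Z_r$.

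As a function of $(k_1,\dots,k_r)$, the number $w$ is a constant plus a linear combination of ranks of polynomial matrices. It is therefore equal to a constant $w_X$, outside a finite set, on each irreducible curve $X\subset Z_r$. Discard the curves contained in a diagonal $\{\kappa_i=\kappa_j\}$. The remaining ones meet the diagonals in finite sets. Hence

$$\delta_K=\sum_{r=1}^n\frac1{r!}\sum_{X\subset Z_r}w_XN_X(K)+O(1).\tag{9}$$

Keep only the curves with $w_X\ne0$ and $N_X$ unbounded. If there are none, $\delta_K$ is bounded, and so eventually constant.

Otherwise, let $\phi(K)$ be the largest of their rates in Lemma 2.1, attained by a curve $X$. By (9), $\delta_K/\phi(K)$ has a limit. We must exclude cancellation, since the $w_X$ may have different signs.

By (8), all but finitely many points of $X\cap\{1,\dots,K\}^r$ produce a $\lambda$ with $\delta_\lambda(\{1,\dots,K\})\ge1$. Each $\lambda$ arises from at most $n^n$ points. Thus $\delta_K\ge n^{-n}N_X(K)-C$, and the limit is positive.

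Finally, suppose that $D$ is diagonalizable and that $X$ is parametrized by polynomials $f_1,\dots,f_r$. These are nonconstant. By the Bauer–Fike theorem, each eigenvalue of $L_k$ lies at bounded distance from $k^2d'$, for some eigenvalue $d'$ of $D$. So, for each $i$, there are eigenvalues $d',d''$ such that
$$d'f_1^2-d''f_i^2=(\sqrt{d'}f_1-\sqrt{d''}f_i)(\sqrt{d'}f_1+\sqrt{d''}f_i)$$
is bounded along an unbounded sequence, and hence constant. If the constant were nonzero, both factors would be constant, and so would $f_1$. Thus $f_i$ is proportional to $f_1$. As $f$ is birational, $p=1$. ∎

### 4.2 Proof of Theorem 1.2

Keeping only one nonzero column of $B$ can only shrink $\mathcal X$, so we assume $m=1$. The projective closure of $\mathcal C$ is a smooth curve of degree $n$, and $P$ is irreducible. By Lemma 2.2, it suffices to exclude resonant curves.

Suppose that one exists, and use the notation of Lemma 2.3. The forms $\lambda^j\,d\mu/\partial_\lambda P$, for $0\le j\le n-3$, are holomorphic on a smooth plane curve of degree $n$. Therefore

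$$\sum_{i=1}^g\frac{\lambda_i^j}{\partial_\lambda P(\lambda_i,\mu_1)}=0,\qquad0\le j\le n-3.\tag{10}$$

We rule out each value of $g$.

- If $g\le n-2$, then (10) contradicts the invertibility of the Vandermonde matrix of the distinct $\lambda_i$.
- Let $g=n-1$. The sum of $1/\partial_\lambda P$ over all $n$ roots of $P(\cdot,\mu_1)$ is zero. Subtracting (10) with $j=0$ leaves a single nonzero term equal to zero.
- If $g=n$, then $\mu_1D+A$ and $\mu_2D+A$ have the same trace. Since $\operatorname{tr}D>0$, we get $\mu_1=\mu_2$, which is false.

This proves the first assertion.

For the second, put $E=\lambda I-\mu D-\rho A$. At a critical point, $E$ is singular and
$$\operatorname{tr}(\operatorname{adj}E)=\operatorname{tr}(D\operatorname{adj}E)=\operatorname{tr}(A\operatorname{adj}E)=0.$$

If $\rho=0$, then $E$ is a nonzero multiple of $d'I-D$, for an eigenvalue $d'$ of $D$. Its adjugate is nonzero by assumption. So $A$ lies in one of finitely many hyperplanes.

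Otherwise, we normalize $\rho=1$. Either $\operatorname{rank}E\le n-2$, which has codimension $4$, or the right and left null vectors of $E$ satisfy $\eta\cdot\xi=\eta\cdot D\xi=0$. Since $D$ is not scalar, the latter matrices $E$ form a set of codimension $3$. Hence $A=\lambda I-\mu D-E$ lies in an algebraic set of dimension at most $n^2-1$. ∎

## 5. Systems whose diffusion matrix is a Jordan block

In this section $D=dI+J$.

### 5.1 The spectral curve at infinity

With $\nu:=\lambda-d\mu$, we have
$$P=\det(\nu I-\mu J-A)=\nu^n-a_{n1}\mu^{n-1}+\sum_{i+j\le n-1,\ j\le n-2}c_{ij}\nu^i\mu^j.$$
Hence, at infinity on $\mathcal C$,

$$\lambda\sim d\mu,\qquad\nu^n/\mu^{n-1}\to a_{n1}.\tag{11}$$

The *index* of a place at infinity of a component of $\mathcal C$ is the common order of the poles of $\lambda$ and $\mu$ there. The indices add up to at most $n$. If one index equals $n$, then $P$ is irreducible and there is no other place at infinity.

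Suppose that $a_{n1}\ne0$. By (11), every index is divisible by $n$. So $P$ is irreducible and there is a single place at infinity, denoted by $\infty$. The function $\nu$ has a pole of order $n-1$ there.

Choose a function $u$ near $\infty$, with a simple pole, such that $\lambda=du^n$. Then

$$\mu=\big(u-u_0+O(1/u)\big)^n,\qquad\nu\sim dnu_0u^{n-1},\qquad u_0\ne0.\tag{12}$$

In this case, any parametrization of $\mathcal C$ by polynomials of degree $n$ is birational. Two such parametrizations differ by an affine change of variable.

**Lemma 5.1.** *Let $\Lambda,M\in\mathbb R[s]$ have degree $n$, with $\deg(\Lambda-dM)=n-1$. Then $(\Lambda,M)$ parametrizes the spectral curve of some real matrix $A$ with $a_{n1}\ne0$.*

*Proof.* For a polynomial $f$ of degree less than $n$, Euclidean division gives
$$(\Lambda-dM)f=M\cdot Nf+Af.$$
This defines two linear maps $N$ and $A$. The map $N$ kills constants and lowers every other degree by exactly one. So its matrix is $J$ in a suitable basis.

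Multiplication by $\Lambda$ modulo $M-\mu$ has matrix $\mu(dI+J)+A$. Its eigenvalues are the numbers $\Lambda(s)$ with $M(s)=\mu$. Finally, $a_{n1}\ne0$ by (11). ∎

### 5.2 Proof of Theorem 1.3

The main step is to show that infinitely many resonances force a global symmetry of the spectral curve.

**Proposition 5.1.** *Let $a_{n1}\ne0$ and let $X$ be a resonant curve. Then $n$ is even, and $\mathcal C$ has a parametrization $(\Lambda,M)$ by polynomials of degree $n$. For any such parametrization, there are an affine map $\tau\ne\mathrm{id}$ and $\gamma\in\mathbb C$ such that*
$$\Lambda\circ\tau=\Lambda,\qquad M(\tau(x))=M(\gamma-x).$$
*Moreover, $x\mapsto(M(x),M(\gamma-x))$ is a birational parametrization of $X_0$.*

*Proof.* We use the maps $\pi_{ij}$ of Section 2.3. Since $\langle\lambda\rangle\asymp\langle\mu\rangle$ on $\mathcal C$, they all have the same fibre over $\infty$. We call its points the *poles*. Near a pole, put $u_{ij}=u\circ\pi_{ij}$ and $\nu_{ij}=\lambda_i-d\mu_j$.

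**Step 1: behaviour at a pole.** The maps $\pi_{11}$ and $\pi_{12}$ are distinct and have the same $\lambda$. Hence

$$u_{12}=\zeta u_{11},\qquad\zeta^n=1,\quad\zeta\ne1.\tag{13}$$

For $i\ne i'$, the maps $\pi_{ij}$ and $\pi_{i'j}$ are distinct and have the same $\mu$. By (12),

$$u_{i'j}-u_0=\eta(u_{ij}-u_0)+o(1),\qquad\eta^n=1,\quad\eta\ne1.\tag{14}$$

For now, $\zeta$ and $\eta$ may depend on the pole, and $\eta$ also depends on $i,i',j$. The limits
$$\omega_{ij}:=\lim\frac{u_{11}}{u_{ij}}=\lim\frac{\nu_{ij}}{\nu_{11}}$$
are $n$-th roots of unity.

Let $i\ge2$. The identity $\nu_{11}+\nu_{i2}=\nu_{12}+\nu_{i1}$ gives
$$1+\omega_{i2}=\omega_{12}+\omega_{i1}.$$
Two pairs of unimodular numbers with the same nonzero sum coincide up to order. Since $\omega_{12}\ne1$ and $\omega_{i1}\ne1$, the sum must be zero. Thus

$$\omega_{i2}=-1,\qquad\omega_{i1}=-1/\zeta.\tag{15}$$

By (14), the numbers $\omega_{i2}$ are distinct. Hence $g\le2$.

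**Step 2: $\mathcal C$ has genus zero.** Otherwise, some holomorphic form does not vanish at $\infty$. Normalize it so that $\theta=(1+o(1))\,d(1/u)$. At a pole,
$$\sum_i\pi_{i1}^*\theta=\Big(\sum_i\omega_{i1}+o(1)\Big)\,d(1/u_{11}).$$
The sum $\sum_i\omega_{i1}$ equals $1$ if $g=1$, and $1-1/\zeta\neq0$ if $g=2$. This contradicts Lemma 2.3.

We can therefore choose a global coordinate $x$ on $\overline{\mathcal C}$ with $x=u+O(1/u)$ at $\infty$. Then $\lambda=\Lambda(x)$ and $\mu=M(x)$ are polynomials of degree $n$. The functions $x_{ij}=x\circ\pi_{ij}$ are holomorphic on $Y$ away from the poles.

**Step 3: $\zeta$ is the same at all poles.** Suppose first that $g=1$. The greatest common divisor of $P(\cdot,\mu_1)$ and $P(\cdot,\mu_2)$ is defined over $\mathbb R(X_0)$, so $\lambda_1\in\mathbb R(X_0)$. By Lemma 2.1, each pole is a limit of real points of $X_0$. Thus $\omega_{12}$ is real, and $\zeta=-1$. In this case we put $\gamma=0$.

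Suppose now that $g=2$. By (13)–(15), at each pole
$$x_{22}-u_0=-\zeta^{-1}(\zeta x_{11}-u_0)+o(1),$$
that is,
$$x_{11}+x_{22}=u_0(1+1/\zeta)+o(1).$$
So $x_{11}+x_{22}$ is holomorphic on all of $Y$, and equals a constant $\gamma$. Since $u_0\ne0$, this constant determines $\zeta$.

**Step 4: conclusion.** The function $x_{12}-\zeta x_{11}$ is holomorphic on $Y$ and vanishes at the poles. Hence it is zero. With $\tau(x)=\zeta x$, we obtain $\Lambda\circ\tau=\Lambda$.

For both values of $g$, we also have $\mu_2=M(\zeta x_{11})=M(\gamma-x_{11})$. Comparing leading coefficients gives $(-1)^n=\zeta^n=1$, so $n$ is even.

By (12), $M(x)-M(\zeta x)$ has degree exactly $n-1$, which is coprime to $\deg M$. So the parametrization of $X_0$ is birational. All these conclusions are preserved by affine changes of $x$. ∎

#### 5.2.1 Necessary condition

Assume that $\mathcal X$ has infinite codimension. By Lemma 2.2, there is a resonant curve $X$, and Proposition 5.1 applies.

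The curve $X_0$ has one place at infinity. By Lemma 2.1, it has a birational polynomial parametrization over $\mathbb Q$, whose parameter $s$ is an affine function of $x$. In this parameter, both $M(s)$ and $M(\gamma-s)$ have rational coefficients. Their coefficients of $s^{n-1}$ show that $\gamma\in\mathbb Q$. After a rational translation, $\gamma=0$. This proves (i).

We now have
$$\mathbb C(X)=\mathbb C\big(s,\sqrt{M(s)},\sqrt{M(-s)}\big).$$
Since $n$ is even, this extension of $\mathbb C(s)$ is unramified at infinity. Its degree is therefore the number of places at infinity of $X$, which is one or two. Write $M=QR^2$, with $Q,R\in\mathbb Q[s]$ and $Q$ squarefree.

If the degree is one, $Q$ is constant. If it is two, $Q(s)$ and $Q(-s)$ define the same quadratic extension, so they are proportional. Since $X$ has genus zero and $\deg Q$ is even, we then have $\deg Q=2$. In both cases, $Q=as^2+b$ with $b\ne0$.

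All but finitely many resonances $(k,l)\in X$ come from rational values of $s$ with $R(s)\ne0$. Their denominators are bounded, because $M(s)$ is an integer. The rational number $y=k/R(s)$ satisfies
$$y^2=as^2+b,\qquad yR(s)=k,\qquad yR(-s)=\pm l.$$
There are infinitely many such points $(s,y)$, with bounded denominators. So $a$ is zero, or positive and not a square. This proves (ii).

#### 5.2.2 Sufficient condition and rates

Assume (i) and (ii). By Remark 2.1, there are infinitely many rational $s$ for which $M(s)=k^2$ and $M(-s)=l^2$, with $k,l\in\mathbb N^\star$. By (i), both $(\Lambda(s),k^2)$ and $(\Lambda(s),l^2)$ lie on $\mathcal C$.

The polynomial $M$ is not even. Otherwise $\tau$ would preserve both $\Lambda$ and $M$, and the parametrization would not be birational. Hence $k\ne l$ for all but finitely many of these $s$. Lemma 2.2 shows that $\delta_K$ is unbounded.

Whether $M$ is a square in $\mathbb C[s]$ does not depend on the parametrization. If it is, Section 5.2.1 shows that every resonant curve is birationally parametrized by polynomials of degree $n/2$. If it is not, every resonant curve has two places at infinity. The rates follow from Lemmas 2.1 and 2.2 and Theorem 1.1. ∎

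### 5.3 Proof of Theorem 1.4

#### 5.3.1 Necessary conditions

Let $X$ be a resonant curve. Attach a common eigenvalue $\lambda$ to each resonance $(k,l)\in X$. Infinitely many of the triples $(\lambda,k,l)$ lie on one branch at infinity of the curve $P(\lambda,k^2)=P(\lambda,l^2)=0$. Along this branch, $(\lambda,k^2)$ and $(\lambda,l^2)$ tend to places of $\mathcal C$, with indices $n_1$ and $n_2$.

Put $h:=\operatorname{lcm}(2,n_1,n_2)$ and write $\lambda=dt^h$. Then $k$ and $l$ are Laurent series in $1/t$ with a pole of order $h/2$, and $k\sim l$. This has two consequences.

- If $h=2$, then $l-k$ is bounded on the branch. It takes some integer value infinitely often, so $X$ is a line.
- Suppose that $X$ has a birational polynomial parametrization of degree $p$. The parameter is a rational function of $(k,l)$, and hence a Laurent series in $1/t$. Therefore $2p$ divides $h$.

We distinguish three cases.

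**Case A: $n_1<n$.** If the two places are distinct, then $n_1+n_2\le n$. If they coincide, we replace $n_2$ by $1$. This gives the same inequality and does not change $h$.

Suppose that $2p\mid h$. Each odd prime power dividing $p$ divides $n_1$ or $n_2$. If $2^j\mid p$ with $j\ge1$, then $2^{j+1}$ divides $n_1$ or $n_2$. Distributing the prime powers, we get $p=p_1p_2$ with $p_1,p_2$ coprime and $\widetilde p_i\mid n_i$.

**Case B: $n_1=n$ and $n$ is even.** Then $h=n$. If $2p\mid h$, either $2p=n$ or $\widetilde p+\widetilde1\le n$.

**Case C: $n_1=n$ and $n$ is odd.** We exclude this case by comparing imaginary parts, as is done for (3) in [8, Proposition 2.2].

At the unique place, write $\lambda=du^n$ and $\mu=\sum_{j\le n}c_ju^j$. Since $P$ is real, conjugating the coefficients amounts to multiplying $u$ by an $n$-th root of unity. As $n$ is odd, this root is the square of another $n$-th root of unity. Rotating $u$ by the latter makes all the $c_j$ real.

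Along a subsequence of resonances, $k^2=\mu(u)$ and $l^2=\mu(\zeta u)$ for a fixed $\zeta$, and $u/|u|\to\omega$. Here $\zeta^n=\omega^n=1$. Let $j$ be the largest index with $c_j(\zeta^j-1)\ne0$. Then
$$l^2-k^2=c_j\big((\zeta\omega)^j-\omega^j+o(1)\big)|u|^j.$$
So two distinct $n$-th roots of unity have the same imaginary part. Their product is then $-1$, which is impossible for odd $n$.

If $n\le3$, Cases A and B both give $h=2$, so all resonant curves are lines. The necessity of both conditions now follows from Lemmas 2.1 and 2.2.

#### 5.3.2 Sufficient conditions

If $A=\operatorname{diag}(A_1,A_2)$, then $\mu D+A$ is block triangular. So $\mathcal C$ is the union of the two smaller spectral curves. Adding a $1\times1$ block whose entry avoids a countable set creates no new resonance. Hence a rate that occurs in size $n$ occurs in all larger sizes.

By Lemma 5.1 and Theorem 1.3, the pair $\big(2ds^4,(2s^2+1)(s+1)^2\big)$ gives the rate $\log K$ in size $4$. The pair $\big(ds^{2p},(s+1)^{2p}\big)$ gives the rate $K^{1/p}$ in size $2p$.

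It remains to obtain $p=p_1p_2\ge2$ in size $\widetilde p_1+\widetilde p_2$. Define
$$R_q(x):=\begin{cases}x,&q=1,\\ x^q+x^{q-2},&q\ge3\text{ odd},\\ x^q+\frac13(x^{q-1}-1),&q\text{ even},\end{cases}\qquad\mathcal C_q:=\{(dx^{2q},R_q(x)^2):x\in\mathbb C\}.$$
The curve $\mathcal C_1$ comes from a zero $1\times1$ block. For $q\ge2$, Lemma 5.1 realizes $\mathcal C_q$ in size $\widetilde q$, with a nonzero corner entry. When $q$ is odd, we use $x^2$ as the parameter. Choose $A$ with spectral curve $\mathcal C_{p_1}\cup\mathcal C_{p_2}$.

*Each $\mathcal C_q$ alone has finitely many resonances.* This is clear for $q=1$, and it follows from Proposition 5.1 for odd $q\ge3$.

Let $q$ be even, and suppose that there is a resonant curve. In Proposition 5.1, we must have $\tau(x)=\zeta x$ with $\zeta\ne1$. The affine map $\sigma(x)=\gamma-x/\zeta$ satisfies $R_q\circ\sigma=\pm R_q$, and its slope is not $-1$.

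For $q\ge4$, the map $\sigma$ fixes the two critical points of $R_q$, since they have different multiplicities. For $q=2$, it permutes the two roots of $R_2$, and its slope prevents it from exchanging them. In both cases $\sigma=\mathrm{id}$, so $\zeta=-1$ and $\gamma=0$.

The map $x\mapsto(R_q(x)^2,R_q(-x)^2)$ is then a birational parametrization of $X_0$ over $\mathbb Q$. Hence some rational $x$ satisfies $R_q(\pm x)\in\mathbb Z$. Adding these two integers gives $2x^q-\frac23\in\mathbb Z$. So $x^q$ has $3$-adic valuation $-1$, which is impossible.

*Resonances between the two curves.* We may assume that $p_2$ is odd. A common eigenvalue means $x_1^{2p_1}=x_2^{2p_2}$. After changing the sign of $x_2$ if necessary, we have $x_1^{p_1}=x_2^{p_2}$. Thus $(x_1,x_2)=(s^{p_2},s^{p_1})$ for some $s\in\mathbb C$.

Up to signs and order, these resonances lie on the curve parametrized by
$$f_1(s)=R_{p_1}(s^{p_2}),\qquad f_2(s)=R_{p_2}(s^{p_1}).$$
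Both polynomials have degree $p$. They take integer values at all integers $s\equiv1\pmod3$.

We check that this parametrization is birational. By Lüroth's theorem for polynomials, $\mathbb C(f_1,f_2)=\mathbb C(G)$ for a monic polynomial $G$ of some degree $r\mid p$, and $f_1,f_2\in\mathbb C[G]$. At infinity, $f_i^{r/p}=G+O(1)$. On the other hand,
$$f_1^{r/p}\in s^r\,\mathbb C[[s^{-p_2}]],\qquad f_2^{r/p}\in s^r\,\mathbb C[[s^{-p_1}]].$$
So a nonconstant monomial $s^{r-j}$ occurs in $G$ only if $p\mid j$. This gives $G=s^r+\text{const}$.

Hence $r$ divides all exponents in $f_1$ and $f_2$. Their greatest common divisors are $p_2$ and $p_1$ respectively, so $r=1$.

In particular $f_1\ne f_2$, and the curve is resonant. By Lemmas 2.1 and 2.2 and Theorem 1.1, $\delta_K\sim cK^{1/p}$. ∎

### 5.4 Proof of Corollary 1.1

Rescaling time and the components reduces $(d,\alpha)$ to $(1,\vartheta)$. Put $\rho=\vartheta^{1/n}$. The spectral curve is parametrized by
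$$\Lambda(x)=x^n+\rho x^{n-1},\qquad M(x)=x^n.$$

The polynomial $\Lambda$ has two critical points, with multiplicities $n-2\ge2$ and $1$. An affine map preserving $\Lambda$ fixes both, so it is the identity. By Theorem 1.3, $\mathcal X$ has finite codimension.

For each finite $S$, the determinant $\det[\mathcal L_S:\mathcal B_S]$ is an integer polynomial in $\vartheta$. It is nonzero at $\vartheta=0$, because the matrices $k^2D$ have disjoint spectra and $De_n$ is cyclic for each of them. So it is nonzero at every transcendental $\vartheta$. This proves item 1, and item 2 follows from Proposition 1.1.

For item 3, the numbers $k^2\pm\rho k^{2-2/n}$ are eigenvalues of $L_k$. Hence a pair $k<l$ is a resonance when
$$\rho=\frac{l^2-k^2}{l^{2-2/n}+k^{2-2/n}}.$$
Given $\rho_0>0$, take $l=k+\lfloor\rho_0k^{1-2/n}\rfloor$. The right-hand side tends to $\rho_0$ as $k\to\infty$. So the values of $\vartheta$ with $\mathcal X\ne H^{-1}$ are dense.

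Let $E_j$ be the set of $\vartheta>0$ for which every $z^0$ can be driven to zero at time $j$ with $\|v\|_{L^2}\le j\|z^0\|_{H^{-1}}$. Passing to weak limits of controls in (2) shows that $E_j$ is closed. It misses the dense set above, so it is nowhere dense.

By the open mapping theorem, null controllability at some time implies $\vartheta\in\bigcup_jE_j$. The transcendental numbers outside this union form a residual set. For these values, item 1 and Proposition 1.1 give approximate controllability at every time. ∎
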